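\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Moroccan Public Procurement Game with Many Bidders:\\
Existence of Equilibrium and the $1/(N\log N)$ Discount}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Moroccan procurement rule, the winning bid is the closest from below
to the midpoint between the buyer's estimate and the average bid. We consider
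the $N$-player game in which each bidder maximizes the probability of winning.
Whether this game has a Nash equilibrium has been open for every $N\ge3$. We
prove that it has a symmetric equilibrium in atomless mixed strategies for all
sufficiently large $N$. We then show that, for large $N$ and in every symmetric
equilibrium, the expected discount of the winning bid from the estimate is of
exact order $1/(N\log N)$. Asymptotically, half of this expected discount comes
from exceptionally low bids, of which there is on average one per auction.
\end{abstract}

\section{Introduction}

Since the decree of March 2023 \citep{Decree}, Moroccan contracts for works and
services have been awarded by comparing the bids with a \emph{reference price}
\begin{equation*}
P=\frac{E+\bar x}{2},
\end{equation*}
built from the buyer's estimate $E$ and the mean bid $\bar x$. The procedure is
as follows.
\begin{enumerate}[label=\textit{(\arabic*)}]
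\item Only bids in a fixed interval $[A,B]$, with $A<E<B$, are accepted.
\item The highest bid not exceeding $P$ wins.
\item If all bids exceed $P$, the lowest one wins.
\item Ties are settled by a fair draw.
\end{enumerate}

\citet{Riane2025} turned these rules into an $N$-player game whose payoffs are
the probabilities of winning. He showed that it has no pure equilibrium and gave
explicit mixed equilibria for $N=2$. The December 2025 version of that paper
also states that a symmetric atomless equilibrium exists for every $N$, by an
adaptation of \citet{DM}. That argument needs weakly lower semicontinuous
payoffs, and this property fails: at a bid below $E$, a player must move up to
win a tie, but must move down to keep a win obtained with a bid equal to $P$.
The sequel \citep[Section~2]{Riane2026} records this failure and lists existence
for $N\ge3$ as open. It goes on to study a version with costs, for which it
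proves existence when, for instance, at most two bidders have a cost below $E$.

The sufficient conditions of \citet{Reny} and \citet{AL} for discontinuous games
have not settled the question; see the discussion in \citet{Riane2025}. The
theorem of \citet{SZ} does apply, but it allows the award rule to be changed at
the points of discontinuity. To return to the original rule, one has to show
that these points have probability zero. \citet{JS} follow this plan for
private-value auctions, and we follow it too. Our difficulty is that ties are
not the only discontinuities. What a player loses through a tie may be made up
by the event that some bid is exactly equal to $P$.

Two other lines of work are related. Rules based on the average bid are known to
soften price competition \citep{ABS,Decarolis}. In location and guessing games
with an exogenous random target, the equilibrium distribution approaches that of
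the target when the players are numerous \citep{OP,MM}. A similar principle
holds here (Lemma~\ref{lem:track}), although our target is produced by the bids
themselves.

In this paper, we prove two results about the game without costs. Both hold for
$N\ge N_0$, where $N_0$ is an absolute constant. First, the game has a symmetric
equilibrium in atomless mixed strategies (Theorem~\ref{thm:exist}). Second, in
every symmetric equilibrium, the winning bid $x^\star$ satisfies
\begin{equation*}
c\,\frac{E-A}{N\log N}\ \le\ \EE[E-x^\star]\ \le\ C\,\frac{E-A}{N\log N}
\end{equation*}
with absolute constants $c,C>0$, and the lower bound even holds almost surely
(Theorem~\ref{thm:price}). We know of no earlier estimate of the equilibrium
price of this game for $N\ge3$. We do not compute $N_0$, and existence remains
open for $3\le N<N_0$.

The paper proceeds as follows.

Section~\ref{sec:game} characterizes the symmetric equilibria for every $N\ge2$.

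Section~\ref{sec:limit} introduces the limits of equilibria of finite games and
describes their lowest bids by a Poisson process.

Section~\ref{sec:lower} shows that, for large $N$, these limits cannot be too
concentrated.

Section~\ref{sec:exist} deduces that they have no atoms, which gives existence.

Finally, Section~\ref{sec:price} determines the order of the equilibrium
discount.

\section{The Game in Discount Form}\label{sec:game}

We replace a bid $x$ by its \emph{discount} $u=(E-x)/(E-A)\le1$. The reference
price becomes
\[
R=\frac1{2N}\sum_{j=1}^Nu_j .
\]
The smallest discount which is at least $R$ wins. If there is none, the largest
discount wins; this cannot happen when all discounts are nonnegative.

Let the opponents' discounts $u_1,\dots,u_{N-1}$ be independent with law $\mu$,
and let $\pi(u)$ be the payoff of player $N$ from the discount $u$. Put
\begin{gather*}
R_u=\frac1{2N}\Big(u+\sum_{j<N}u_j\Big),\qquad
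M_u=\max\{u_j:\ j<N,\ u_j<u\},\\
V_u=\{M_u<R_u<u\},\qquad \Gamma_u=\{R_u=u\}\cup\{R_u=M_u\},
\end{gather*}
where $\max\emptyset=-\infty$. The event $\Gamma_u$ is contained in $N$
hyperplanes, and in each of their equations all of $u_1,\dots,u_{N-1}$ have
nonzero coefficients. Hence, if $\mu$ is atomless and carried by $[0,1]$, then
$\pi(u)=\PP(V_u)$ for $0<u\le1$, this function is continuous, and $\pi(u)=0$ for
$u\le0$.

The payoffs add up to $1$. So $\mu$ is a symmetric equilibrium if and only if
$\pi\le1/N$ everywhere, and in that case $\pi=1/N$ holds $\mu$-almost everywhere.

\begin{proposition}\label{prop:char}
Let $N\ge2$, and let $\mu$ be a mixed strategy with
$a=\min\operatorname{supp}\mu$. Then $\mu$ is a symmetric equilibrium if and
only if it is atomless, $a>0$, and $\pi=1/N$ on the whole interval $[a,1]$.
\end{proposition}

\begin{proof}
Let $\mu$ be a symmetric equilibrium, and suppose that $a\le0$. If $a$ is not an
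atom, then almost surely every $u$ close enough to $a$ lies below $R_u$ and
below all opponents. Thus $\pi(u)\to0$ as $u\downarrow a$, a contradiction. If
$a$ is an atom of mass $p$, it can win only when all players tie. Then
$\pi(a)=p^{N-1}/N$ forces $p=1$, and the discount $1$ wins surely. Hence $a>0$.

Suppose that $\mu$ has atoms, and choose an atom $u$ larger than half their
supremum. Up to a null set, $R_u=u$ requires all discounts to be atoms and their
mean to be $2u$, which is impossible. The event $V_u$ contains ties with
positive probability, so $1/N=\pi(u)<\PP(V_u)$. But
$\PP(V_u)\le\liminf_{u'\uparrow u}\pi(u')\le1/N$. Hence $\mu$ is atomless.

By continuity, $\pi=1/N$ on the support. If $0<u<u'$ and $\mu[u,u')=0$, then
$V_u\subset V_{u'}$ almost surely, so $\pi(u)\le\pi(u')$. This gives $\pi=1/N$
on $[a,1]$. It also gives the converse, since it shows that $\pi(u)\le\pi(a)$
for $u<a$.
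\end{proof}

\section{Limits of Finite Games}\label{sec:limit}

\subsection{Weak Equilibria}

As in \citet{DM}, we discretize. By the theorem of \citet{Nash} on symmetric
games, the game with discounts restricted to $\{1/n,2/n,\dots,1\}$ has a
symmetric equilibrium $\mu_n$. The next definition, a variant of the
sharing-rule solutions of \citet{SZ}, records what survives in the limit.

\begin{definition}
A law $\mu$ on $[0,1]$ is a \emph{weak equilibrium} if:
\begin{enumerate}[label=(W\arabic*)]
\item $\PP(V_u)\le1/N$ for all $u\in(0,1]$;
\item there are independent discounts $u_1,\dots,u_N$ of law $\mu$ and a random
index $I$, with a joint law invariant under relabelling of the players, such
that $W=u_I$ has law $\mu$, $W\ge R$, and no $u_j$ lies in $(R,W)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:weak}
Symmetric equilibria, and weak limit points of $(\mu_n)$, are weak equilibria.
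An atomless weak equilibrium is a symmetric equilibrium.
\end{lemma}

\begin{proof}
In a symmetric equilibrium, on a grid or not, almost every discount played wins
with probability $1/N$. So the winning discount has the same law as any single
discount, and (W2) holds with $I$ the winner. All the conditions in (W2) are
preserved by weak limits of the law of $(u_1,\dots,u_N,I)$.

For a symmetric equilibrium, (W1) follows from Proposition~\ref{prop:char}. Let
$\mu$ be a limit point of $(\mu_n)$. The condition ``$R_u<u$ and no opponent
lies in $[R_u,u]$'' is open in $(u,u_1,\dots,u_{N-1})$, and it makes $u$ the
sole winner. If $u$ is not an atom of $\mu$, the portmanteau theorem along grid
points tending to $u$ therefore gives $\PP(V_u)\le1/N$. If $u$ is an atom, apply
Fatou's lemma along non-atoms $u'\uparrow u$.

The last assertion follows from (W1) and the formula for $\pi$ in
Section~\ref{sec:game}.
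\end{proof}

\begin{remark}
Atoms are a real obstacle. For $N=2$, the law
$\frac12(\delta_{1/3}+\delta_1)$ is a weak equilibrium, with $I$ chosen by a
fair coin. It is not an equilibrium.
\end{remark}

\subsection{Deep and Shallow Discounts}

From now on, $N$ exceeds a large absolute constant, and $\mu$ is a weak
equilibrium with mean $m$. We write
\[
L=\log N,\qquad \tau=L^3/N,\qquad \eps=N^{-1/5}.
\]
The letters $c,C$ denote positive absolute constants, which may change from line
to line. All estimates are uniform in $\mu$. A quantity is \emph{negligible} if
it is $O(N^{-k})$ for every $k$. An event holds \emph{with overwhelming
probability} (w.o.p.) if its complement has negligible probability.

\begin{lemma}\label{lem:track}
For $0\le z\le1$,
\[
\PP(R\ge z)\le\mu[z,1]\le\PP\Big(R\ge z-\frac z{2N}\Big)+\frac{9L}N .
\]
If $\mu[z,1]\le1/2$, then $9L$ may be replaced by $3$.
\end{lemma}

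\begin{proof}
The first inequality follows from $W\ge R$. For the second, let $z>0$ and
$F=\mu[0,z)$. Let $K$ be the number of discounts below $z$, and put
$\mathcal E=\{R<z-\frac z{2N},\ W\ge z\}$.

On $\mathcal E\cap\{u_N<z\}$ we have $M_z\le R<R_z<z$, so $V_z$ holds. Since
$V_z$ is independent of $u_N$, (W1) and symmetry give
$\EE[K\mathbf 1_{\mathcal E}]\le F$. The event $V_z$ also holds on
$\mathcal E\cap\{K=0\}$. Hence
\[
\PP(\mathcal E)\le F+\frac1N
\qquad\text{and}\qquad
\PP(\mathcal E)\le\frac2N+\PP(K\le NF/2)\le\frac2N+e^{-NF/8}.
\]
Use the first bound if $F\le8L/N$, and the second otherwise.
\end{proof}

Since $\EE\exp(0.3\sum u_j)\le\exp(0.35Nm)$, we have
$\sum u_j<\frac65Nm+L^2$ w.o.p. Lemma~\ref{lem:track} at
$z=(\frac65Nm+L^2)/(2N-1)$ gives $m\le z+10L/N$. Solving for $m$, and then
applying the lemma at $z=\tau$, we obtain
\begin{equation}\label{eq:apriori}
Nm\le2L^2,\qquad R\le\tau/4\ \text{ and }\ R_u\le\tau/4\ \text{ w.o.p.},\qquad
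N\mu[\tau,1]\le4 .
\end{equation}

Call a discount \emph{deep} if it exceeds $\tau$, and \emph{shallow} otherwise.
Put
\[
\lambda=N\mu|_{(\tau,1]},\qquad \Lambda=\lambda(\tau,1]\le4,\qquad
\sigma=N\int_{[0,\tau]}u\,d\mu\le2L^2 .
\]
By Hoeffding's inequality, among $N$ or $N-1$ independent discounts,
\begin{equation}\label{eq:hoeffding}
\text{the sum of the shallow discounts is within $\eps/2$ of $\sigma$ w.o.p.}
\end{equation}
Let $\eta$ be a Poisson process of intensity $\lambda$. Let $S$ be the sum of
its points, and $S_u$ the sum of those exceeding $u$. Define
\begin{gather*}
G(y)=N\,\PP(S\ge y),\qquad H(y)=N\mu\Big[\frac{\sigma+y}{2N},\tau\Big],\qquad
h=e^{-H},\\
\Phi(u,s)=N\,\EE\big[h(S+s);\ \eta\text{ has no point}\le u\big]
=e^{-\lambda(\tau,u]}\,N\,\EE\,h(S_u+s).
\end{gather*}
Here $H(y)=0$ when the interval is empty. Both $h$ and $\Phi(u,\cdot)$ are
nondecreasing.

These functions describe the game because of the following \emph{Poisson
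approximation}. Take $n\in\{N-1,N\}$ independent discounts. The probability that
the deep ones are $k$ points $dv_1,\dots,dv_k$ and that none lies in $[z,\tau]$
is
\[
\binom nkN^{-k}\Big(1-\frac\Lambda N-\mu[z,\tau]\Big)^{n-k}\lambda^k(dv)
=\big(1+O(N^{-1/2})\big)\,e^{-N\mu[z,\tau]}\,e^{-\Lambda}\frac{\lambda^k(dv)}{k!},
\]
provided that $k\le L^2$ and $N\mu[z,\tau]\le L^2$. The remaining cases have
negligible total mass on both sides. The level $z$ may depend on
$v_1,\dots,v_k$.

\begin{lemma}\label{lem:poisson}
For $u\in[\tau,1]$,
\begin{equation}\label{eq:Phi}
\Phi(u,u-\eps)\le1+\eps,\qquad \Phi(u,-\eps)\le\lambda(u,1]+\eps .
\end{equation}
Moreover, $H(y)\le2G(y-\eps)+4$ whenever $G(y-\eps)\le\sqrt N$.
\end{lemma}

\begin{proof}
Let $s$ be the sum of the opponents' deep discounts. Suppose that all of these
exceed $u$, and that every shallow opponent lies below $(\sigma+s+u-\eps)/2N$.
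By \eqref{eq:apriori} and \eqref{eq:hoeffding}, $V_u$ then holds outside a
negligible event. So (W1) and the Poisson approximation give the first
inequality.

Apply the same argument to all $N$ discounts, with the level
$(\sigma+s-\eps)/2N$. Then no discount lies in $[R,u]$, so $W>u$. Since
$N\PP(W>u)=\lambda(u,1]$, the second inequality follows.

For the last assertion, we may assume that $z=(\sigma+y)/2N\le\tau$. By
\eqref{eq:hoeffding}, $N\PP(R\ge z-\frac z{2N})\le2G(y-\eps)+1$. Now apply
Lemma~\ref{lem:track}, first to see that $\mu[z,1]\le1/2$, and then with the
constant $3$.
\end{proof}

Let $y^*=\max\{y:G(y)\ge1\}$. Then $H(y)\le6$ for $y>y^*+\eps$, so
\eqref{eq:Phi} yields
\begin{equation}\label{eq:key}
N\,\PP(S_u+u>y^*+2\eps)\le2e^{10}\qquad(\tau\le u\le1).
\end{equation}
Since $S_1=0$, it follows that $y^*\ge1-2\eps$.

We write $|\xi|$ for the sum of a finite configuration of points $\xi$, and
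$d\xi$ for the measure $\sum_{k\ge0}\lambda^k/k!$ on such configurations. We
shall use the Mecke formula \citep[Theorem~4.4]{LP}: for measurable
$\varphi\ge0$,
\[
\EE\sum_{\xi\subset\eta}\varphi(\xi,\eta)=\int\EE\,\varphi(\xi,\eta+\xi)\,d\xi .
\]

\section{The Lower Bound}\label{sec:lower}

The inequality $y^*\ge1-2\eps$ says that the deep discounts add up to almost $1$
with probability at least $1/N$. By \eqref{eq:key}, large discounts alone cannot
do so much more often than that. We exploit this with an exchange argument, in
which several small discounts are replaced by a single larger one. Put
$d=1/(4L)$.

\begin{lemma}\label{lem:exchange}
There are absolute constants $\kappa,C_0>0$ such that $\lambda(d,1]\le\kappa$
implies $G(y^*-d/2)\le C_0$.
\end{lemma}

\begin{proof}
Give a point $v$ of $\eta$ the \emph{size} $\lceil v/d\rceil$. The numbers $X_z$
of points of size $z$ are independent Poisson variables, with means
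$\lambda_1\le4$ and $\lambda_z\le\kappa$ for $z\ge2$. List the sizes as
$z_1\le\dots\le z_k$, and put $s_j=z_1+\dots+z_j$, with $s_0=0$. Let
$\mathcal A=\{S\ge y^*-d/2\}$. On $\mathcal A$ we have $s_k\ge3L$.

Put $f(z)=z+z^{4/5}$, and call a size $z\ge2$ \emph{cheap} if
$1\le X_z<\lambda_ze^{f(z)+1}$. The falling factorial satisfies
$(x)_r\ge(x/e)^r$ for $r\le x$. Hence, for $r\le X_l$,
\begin{equation}\label{eq:cost}
\frac{(X_l)_r}{\lambda_l^r}\ge e^{rf(l)}\quad\text{if $l\ge2$ is not cheap},
\qquad
\frac{(X_1)_r}{\lambda_1^r}\ge\frac{r!}{4^r}\ge\frac{e^{rf(1)}}{C_1},
\end{equation}
where $C_1=\exp(4e^2)$. We cover $\mathcal A$ by three events.

\medskip\noindent\textbf{Case I: there is a gap,} meaning that
$z_{j+1}\ge s_j+2$ for some $0\le j<k$. Put $s=s_j$ and $u=(s+1)d\in[\tau,1]$.
The points not exceeding $u$ have total size $s$, and $S_u+u\ge y^*+d/2$. For
fixed $s$ these two events are independent, and the first has probability at
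most $e^4\PP(s_k=s)$. Summing over $s$ and using \eqref{eq:key}, we see that
this case has probability at most $2e^{14}/N$.

\medskip\noindent\textbf{Case II: no size is cheap.} By \eqref{eq:cost}, each
such value of $X=(X_z)$ with total size $s$ has probability at most $C_1e^{-s}$.
An integer $s$ has at most $e^{3\sqrt s}$ partitions
\citep[Theorem~14.5]{Apostol}. So this case has probability at most
$C_1\sum_{s\ge3L}e^{3\sqrt s-s}\le1/N$.

\medskip\noindent\textbf{Case III: there is no gap, and some size is cheap.} Let
$z$ be the smallest cheap size. Since $\kappa e^{f(z)+1}>1$, we have
$z\ge\zeta(\kappa)$, where $\zeta(\kappa)\to\infty$ as $\kappa\to0$. We claim
that, for small $\kappa$, some set $J$ of indices satisfies
\begin{equation}\label{eq:subset}
\sum_{j\in J}z_j\le z-1,\qquad \sum_{j\in J}f(z_j)\ge f(z)+\tfrac12z^{3/5}.
\end{equation}
Since there is no gap, an induction on $i$ shows that every integer in $[0,s_i]$
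is the sum of a subfamily of $z_1,\dots,z_i$. Let $n=z-1$, and let $i$ be the
first index with $s_i\ge n-n^{3/4}$.

If $s_i\le n$, take $J=\{1,\dots,i\}$. From $z_i\le s_{i-1}+1$ we get
$z_i\le z/2$, so
\[
\sum_{j\in J}f(z_j)\ge s_i\big(1+(z/2)^{-1/5}\big)
\ge z+2^{1/5}z^{4/5}-O(z^{3/4}).
\]
If $s_i>n$, take $J\subset\{1,\dots,i\}$ with sum $n$. Its sizes are at most
$s_{i-1}+1\le n'$, where $n'=n-n^{3/4}+1$. By concavity of $f$,
\[
\sum_{j\in J}f(z_j)\ge f(n')+f(n-n')=f(z)+(1+o(1))z^{3/5}
\qquad(z\to\infty).
\]
This proves \eqref{eq:subset}.

Now fix $z$ and the multiplicities $(r_l)_{l<z}$ of the sizes in $J$. For a
corresponding value $x$ of $X$, define $x'$ by subtracting $r_l$ from each $x_l$
and adding $1$ to $x_z$. The map $x\mapsto x'$ is injective. The deleted points
add up to at most $(z-1)d$, and the inserted point is larger than that. Hence
$\PP(\mathcal A\mid X=x')\ge\PP(\mathcal A\mid X=x)$. By \eqref{eq:cost},
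\eqref{eq:subset} and the cheapness of $z$,
\[
\frac{\PP(X=x')}{\PP(X=x)}
=\frac{\lambda_z}{x_z+1}\prod_{l<z}\frac{(x_l)_{r_l}}{\lambda_l^{r_l}}
\ge\frac{\exp(\frac12z^{3/5})}{2eC_1}.
\]
There are at most $ze^{3\sqrt z}$ choices of $(r_l)$. So Case III has
probability at most
\[
2eC_1\sum_{z\ge\zeta(\kappa)}z\exp\big(3\sqrt z-\tfrac12z^{3/5}\big)\,
\PP(\mathcal A)\le\tfrac12\PP(\mathcal A)
\]
if $\kappa$ is small enough.

\medskip
Adding the three cases gives $N\PP(\mathcal A)\le4e^{14}+2$.
\end{proof}

\begin{proposition}\label{prop:lower}
There is an absolute constant $c_0>0$ such that $\lambda(c_0/L,1]\ge c_0$. The
intervals
\[
D_-=\Big[0,\frac{\sigma+\eps}{2N}\Big),\qquad
D_+=\Big[\frac{\sigma+c_0/L-\eps}{2N},\tau\Big]
\]
both have $\mu$-mass at least $c$, and the distance between them is at least
$c\tau/L^4$. Moreover, $\sigma\ge c/L$.
\end{proposition}

\begin{proof}
For the first assertion we may assume that $\lambda(d,1]\le\kappa$, so that
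$G(y^*-d/2)\le C_0$. Fix $j$ with $4^jC_0/j!\le1/2$, and put $u=d/(4j)$. By the
Mecke formula,
\[
N\,\PP(S\ge y^*,\ \eta\text{ has at least $j$ points}\le u)
\le\frac{4^j}{j!}\,G(y^*-d/4)\le\frac12 .
\]
Since $G(y^*)\ge1$, we get $N\PP(S_u\ge y^*-d/4)\ge1/2$.
Lemma~\ref{lem:poisson} gives $H(y^*-d/4-\eps)\le2C_0+4$, and then
\[
\lambda(u,1]+\eps\ge\Phi(u,-\eps)\ge\tfrac12e^{-2C_0-8}.
\]
This proves the first assertion.

It follows that, with probability at least $c$, some discount exceeds $c_0/L$.
With probability at least $e^{-5}$, no discount is deep. By
\eqref{eq:hoeffding}, outside a negligible event we have
$2NR\ge\sigma+c_0/L-\eps$ in the first case and $2NR<\sigma+\eps-\tau$ in the
second. The two inequalities of Lemma~\ref{lem:track}, together with
$\mu(\tau,1]\le4/N$, give $\mu(D_\pm)\ge c$. The distance is
$(c_0/L-2\eps)/2N\ge c\tau/L^4$. Finally,
$\sigma\ge N\mu(D_+)\min D_+\ge c/L$.
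\end{proof}

\section{Existence Result for Large \texorpdfstring{$N$}{N}}\label{sec:exist}

We now show that $\mu$ has no atoms. Write $p_u=\mu\{u\}$, $p=\max_up_u$ and
$\gamma_u=\PP(\Gamma_u)$. Let $\mathcal T_u$ be the event that some opponent
plays $u$.

\subsection{Concentration Estimates}

For a random variable $Y$ and $r\ge0$, put $Q(Y,r)=\sup_y\PP(y\le Y\le y+r)$. We
use the following case of Kesten's inequality. The case $r=0$ follows by letting
$r\downarrow0$.

\begin{theorem}[\citealp{Kesten}]\label{thm:kesten}
If $Y_1,\dots,Y_n$ are independent and identically distributed, and
$Q(Y_1,r)<1$, then
\[
Q(Y_1+\dots+Y_n,r)\le\frac{C\,Q(Y_1,r)}{\sqrt{n(1-Q(Y_1,r))}} .
\]
\end{theorem}

Put $\Gamma_u^r=\{2N|R_u-u|\le r\}\cup\{2N|R_u-M_u|\le r\}$, so that
$\Gamma^0_u=\Gamma_u$.

\begin{lemma}\label{lem:conc}
Let $\mathcal G$ be a Borel set with $\mu(\mathcal G)\ge1/10$. Suppose that
$\mu(\mathcal G\cap J)\le q\le1/100$ for every closed interval $J$ of length
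$r$. Then there is an event $\mathcal N$ of probability at most $e^{-cN}$ such
that $\PP(\Gamma_u^r\setminus\mathcal N)\le Cq/\sqrt N$ for all $u$.
\end{lemma}

\begin{proof}
Cut $\mathcal G$ into consecutive parts
$\mathcal G_1<\mathcal G_2<\mathcal G_3$, each of mass at least $1/50$. Let
$\mathcal N$ be the event that one of them contains fewer than $N/100$
opponents. Put $\mathcal G'=\mathcal G_1$ if $\mathcal G_2$ lies entirely below
$u$, and $\mathcal G'=\mathcal G_3$ otherwise.

Condition on which opponents lie in $\mathcal G'$, and on the discounts of the
others. This determines whether $\mathcal N$ occurs and, if it does not, the
value of $M_u$. The discounts in $\mathcal G'$ remain independent, with a common
law satisfying $Q(\cdot,r)\le50q\le1/2$. The event $\Gamma_u^r$ confines their
sum to two intervals of length $2r$. Apply Theorem~\ref{thm:kesten}.
\end{proof}

\begin{lemma}\label{lem:atoms}
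Every interval of length $\tau/N$ has $\mu$-mass at most $N^{-1/3}$, and
$p\le L^2/N$. Every atom $u$ is positive and satisfies
\begin{equation}\label{eq:balance}
\PP(V_u)\ge\frac1{2N},\qquad \PP(V_u\cap\mathcal T_u)\le2\gamma_u .
\end{equation}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:lower}, $Q(u_1,c\tau/L^4)\le1-c$. So
Theorem~\ref{thm:kesten} gives $Q(2NR,5\tau)\le CL^4/\sqrt N$. For
$0\le z\le\tau$, Lemma~\ref{lem:track} then yields
\[
\mu\Big[z,z+\frac{2\tau}N\Big)
\le\PP\Big(z-\frac z{2N}\le R<z+\frac{2\tau}N\Big)+\frac{9L}N\le N^{-1/3}.
\]
With \eqref{eq:apriori}, this proves the first assertion. We may therefore apply
Lemma~\ref{lem:conc} with $\mathcal G=[0,1]$ and $r=0$, which gives
$\gamma_u\le Cp/\sqrt N+e^{-cN}$. Also, $W=0$ forces all discounts to vanish, so
$p_0\le p_0^N$ and $p_0=0$.

Note that $\{W=u_N=u\}\subset V_u\cup\Gamma_u$. Suppose that $p_u=p>L^2/N$. Then
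at least $Np/2$ players choose $u$ w.o.p. By symmetry and $\PP(W=u)=p$, we get
$\PP(W=u_N=u)\ge p^2/3$. Hence $p/3\le1/N+\gamma_u$, which contradicts the bound
on $\gamma_u$. So $p\le L^2/N$, and $\gamma_u=o(1/N)$ for all $u$.

Let $u$ be an atom. By (W2), $\PP(I=N\mid u_N=u)=1/N$. Given the discounts, tied
players are equally likely to be $I$. Therefore
\[
\frac1N\le\PP(V_u)-\frac12\PP(V_u\cap\mathcal T_u)+\gamma_u .
\]
Together with (W1), this gives \eqref{eq:balance}.
\end{proof}

\subsection{Removing the Atoms}

For an atom $u$, put $\omega(u)=\PP(V_u\mid u_1=u)$. We bound $\omega$ from
below twice: sharply for the atoms in a set of mass at least $1/2$, and then
crudely for all atoms.

\begin{lemma}\label{lem:diffuse}
The atoms of $\mu$ have total mass at most $7/10$.
\end{lemma}

\begin{proof}
Since $p\le L^2/N$, we can partition $[0,1]$ into intervals, called cells, of
masses between $N^{-2/3}$ and $3N^{-2/3}$. Choose $r>0$ so that the \emph{long}
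cells (of length at least $r$) and the \emph{short} cells (of length at most
$r$) each carry mass at least $1/2$. An interval of length $r$ meets at most
three long cells. Lemma~\ref{lem:conc}, applied to the union of the long cells,
gives $\PP(\Gamma^r_u)=O(N^{-7/6})$.

Let $u$ be an atom in a short cell $J$. By \eqref{eq:balance}, the symmetric
event $V_u\setminus\Gamma_u^r$ has probability at least $1/(3N)$. The cell $J$
contains at least $(N-1)\mu(J)/2$ opponents w.o.p., so
$\PP(V_u\setminus\Gamma_u^r\mid u_1\in J)\ge1/(7N)$. Replacing $u_1\in J$ by $u$
changes $2NR_u$ by at most $r$ and does not increase $M_u$. Hence
$\omega(u)\ge1/(7N)$.

Let $K$ be the number of opponents playing $u$. Given $u_1=u$, we have
$K\le L^3$ w.o.p. So \eqref{eq:balance} gives
\begin{equation}\label{eq:short}
2\gamma_u\ge\frac{\EE[K;\,V_u,\,K\le L^3]}{L^3}
=\frac{(N-1)p_u}{L^3}\,\PP(V_u,\,K\le L^3\mid u_1=u)\ge\frac{p_u}{8L^3}.
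\end{equation}

Suppose that the atoms in short cells have total mass at least $1/5$. Choose
$q\in(0,p]$ so that, among them, those with $p_u\le q$ and those with $p_u\ge q$
each carry mass at least $1/10$. Apply Lemma~\ref{lem:conc} to the first group,
with intervals of length $0$. Then sum \eqref{eq:short} over the second group,
which has at most $1/q$ elements. A profile of the opponents belongs to
$\Gamma_u$ for at most $N$ values of $u$, so
\[
\frac1{10}\le16L^3\Big(\frac C{\sqrt N}+N\,\PP(\mathcal N)\Big).
\]
This is false for large $N$. So the non-atomic part of $\mu$ has mass at least
$\frac12-\frac15$.
\end{proof}

\begin{lemma}\label{lem:crude}
Every atom $u$ satisfies $\omega(u)\ge\exp(-N^{4/5})$.
\end{lemma}

\begin{proof}
Suppose first that $V_u\cap\{R_u<u-\frac u{2N}\}$ has probability at least
$1/(4N)$. On this event, $V_u$ still holds after the smallest opposing discount
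is replaced by $u$. Indeed, if that discount is below $u$, then $R_u$ rises by
at most $\frac u{2N}$ and $M_u$ does not rise. Otherwise $M_u=-\infty$ and $R_u$
does not rise. Hence $(N-1)\omega(u)\ge1/(4N)$.

In the remaining case, \eqref{eq:balance} shows that $u-\frac u{2N}\le R_u<u$
with probability at least $1/(4N)$. Then $u\le\tau$ by \eqref{eq:apriori}. Put
$D=[u-\tau/N,u)$ and $D'_\pm=D_\pm\setminus D$. We have $\mu(D)\le N^{-1/3}$ and
$\mu(D'_\pm)\ge c$. So, with probability at least $1/(5N)$, the above bounds on
$R_u$ hold, at most $2N^{2/3}$ opponents lie in $D$, and at least $cN$ lie in
each of $D'_\pm$.

Modify such a profile as follows. Replace one discount in $D'_-$ by $u$, and
redraw all those in $D$ from $\mu(\cdot\mid D'_-)$. Now
$2N|R_u-u|\le3N^{2/3}\tau$. If $R_u$ is above $D$, redraw discounts in $D'_+$
from $\mu(\cdot\mid D'_-)$, one at a time. If it is below $D$, do the opposite.
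Each step moves $2NR_u$ by an amount between $c\tau/L^4$ and $\tau$, and the
interval $2ND$ has length $2\tau$. So we reach $R_u\in D$ after at most
$N^{3/4}$ redrawings in all. No opponent lies in $D$, hence $V_u$ holds.

A \emph{pattern} specifies which opponent is set to $u$, which are redrawn, and
from which of the two laws. There are at most $\exp(CN^{3/4}L)$ patterns. For a
fixed pattern, applied to an unconditioned profile, the result belongs to $V_u$
with probability at most $c^{-N^{3/4}}\omega(u)$. This is because each
conditional law has density at most $1/c$ with respect to $\mu$. Making all the
fresh draws in advance and taking a union bound over the patterns, we get
$1/(5N)\le\exp(CN^{3/4}L)\,\omega(u)$.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{thm:exist}
There is an absolute constant $N_0$ such that, for $N\ge N_0$, every weak
equilibrium is atomless. Consequently, for $N\ge N_0$ and all $A<E<B$, the
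$N$-player game has a symmetric Nash equilibrium in atomless mixed strategies.
Every weak limit point of the grid equilibria $\mu_n$ is such an equilibrium.
\end{theorem}

\begin{proof}
Suppose that $p_u=p>0$. Consider one of the $N$ hyperplanes covering $\Gamma_u$.
All its coefficients are nonzero. So, up to a null set, a profile on it consists
of atoms only, and its last coordinate is determined by the others. By
Lemma~\ref{lem:diffuse}, $\gamma_u\le Np\,(7/10)^{N-2}$. Lemma~\ref{lem:crude}
and \eqref{eq:balance} now give
\[
p\exp(-N^{4/5})\le p\,\omega(u)\le\PP(V_u\cap\mathcal T_u)\le2Np\,(7/10)^{N-2},
\]
which is false for large $N$. The other assertions follow from
Lemma~\ref{lem:weak} and compactness.
\end{proof}

\section{The Equilibrium Price}\label{sec:price}

In this section, $\mu$ is an arbitrary symmetric equilibrium. By
Proposition~\ref{prop:char}, it is atomless and $\PP(V_u)=1/N$ on $[a,1]$. By
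\eqref{eq:apriori}, $a\le\tau$. We first sharpen Lemma~\ref{lem:poisson}.

\begin{lemma}\label{lem:sharp}
We have $\Lambda=1+O(N^{-1/4})$, and
\begin{gather}
\Phi(u,u+\eps)\ge1-\eps\qquad\text{for }\tau\le u\le1,\label{eq:Philow}\\
G(y+\eps)-\eps\le H(y)\le G(y-\eps)+\eps\qquad\text{whenever }H(y)\le3L.
\label{eq:HG}
\end{gather}
\end{lemma}

\begin{proof}
Let $s$ be the sum of the opponents' deep discounts. On $V_u$, outside a
negligible event, all of these exceed $u$, and every shallow opponent lies below
$R_u\le(\sigma+s+u+\eps)/2N$. The Poisson approximation gives \eqref{eq:Philow}.

Next, we show that if $z\le\tau$ and $N\mu[z,1]\le4L$, then
\begin{equation}\label{eq:exact}
N\mu[z,1]=1+N\,\PP(R_z\ge z)+O(N^{-1/4}).
\end{equation}
Let $\mathcal C=\{W\ge z\}$ and $\mathcal C'=\{M_z<R_z\}$. Then
$\PP(\mathcal C)=\mu[z,1]$ and $\PP(\mathcal C')=1/N+\PP(R_z\ge z)$. Each event
says that the reference discount exceeds the largest discount below $z$. They
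differ only in whether player $N$ plays $u_N$ or $z$.

Choose $z'$ with $\mu[z',z)=L^2/N$. Put $D'_\pm=D_\pm\cap[0,z')$, so that
$\mu(D'_\pm)\ge c$, and let $j=\lceil L^5\rceil$. For a symmetric event
$\mathcal F$ of $n\in\{N-1,N\}$ discounts, and for $i\le j+1$,
\[
\PP(\mathcal F\mid u_1,\dots,u_i\in D'_\pm)
=\EE\Big[\frac{(K)_i}{(n)_i\,\mu(D'_\pm)^i};\ \mathcal F\Big],
\]
where $K$ counts the discounts in $D'_\pm$. The ratio is always at most
$e^{O(L^5)}$, and it is $1+O(L^5N^{-1/3})$ outside an event of probability
$\exp(-cN^{1/3})$. So, up to a negligible term, such a conditioning multiplies
$\PP(\mathcal F)$ by $1+O(L^5N^{-1/3})$.

One of $u_{j+1},\dots,u_{N-1}$ lies in $[z',z)$ w.o.p. Keep these discounts
fixed, and compare three profiles:
\begin{enumerate}[label=(\roman*)]
\item $u_1,\dots,u_j$ and $u_N$ are drawn in $D'_-$;
\item $u_1,\dots,u_j$ are as in (i), and player $N$ plays $z$;
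\item $u_1,\dots,u_j$ and $u_N$ are drawn in $D'_+$.
\end{enumerate}
The largest discount below $z$ is the same in all three. The sum increases from
(i) to (ii) to (iii), because $jc\tau/L^4\ge\tau$. Hence
$\PP(\mathcal C')=(1+O(L^5N^{-1/3}))\PP(\mathcal C)$ up to a negligible term,
which proves \eqref{eq:exact}.

At $z=\tau$, \eqref{eq:exact} and \eqref{eq:apriori} give
$\Lambda=1+O(N^{-1/4})$. Now let $H(y)\le3L$ and $z=(\sigma+y)/2N$. If
$z\le\tau$, subtracting $\Lambda$ gives $H(y)=N\PP(R_z\ge z)+O(N^{-1/4})$, and
\eqref{eq:HG} follows from \eqref{eq:hoeffding} and the Poisson approximation.
If $z>\tau$, then $H(y)=0$ and $y>L^3$, so $G(y+\eps)$ is negligible.
\end{proof}

Put $T(t)=\lambda(t/L,1]$. At $u=1$, \eqref{eq:Philow} gives $H(1+\eps)\le L+1$,
so $G(2)\le2L$ by \eqref{eq:HG}. For $0<u\le1$ and $k=\lceil2/u\rceil\le3/u$, we
also have $\PP(S\ge2)\ge e^{-4}\lambda(u,1]^k/k!$. Hence
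$\lambda(u,1]\le kN^{-1/(2k)}\le(3/u)e^{-Lu/6}$, and
\begin{equation}\label{eq:start}
T(t)\le e^{-t/12}\qquad\text{for }t\ge12\log L .
\end{equation}
The next lemma carries this estimate down to bounded $t$, and so removes a
factor $\log\log N$ from the final result.

\begin{lemma}\label{lem:descent}
There is an absolute constant $t_0$ with the following property. Let
$t_0\le t\le12\log L$ and $\frac1{24}\le\theta\le\frac1{12}$. If
$T(x)\le e^{-\theta x}$ for all $x\ge t^2$, then
$T(t)\le e^{-(\theta-3\alpha)t}$, where $\alpha=t^{-1/2}$.
\end{lemma}

\begin{proof}
Suppose not. Put
\[
v=\frac tL,\qquad u=\frac{t^2}L,\qquad w=\frac{t^4}L,\qquad q=\lambda(v,u],
\qquad k=\lceil t\rceil+1,\qquad \beta=e^{-(\theta-2\alpha)t^2}.
\]
If $t_0$ is large, then $q\ge\frac12e^{-(\theta-3\alpha)t}$ and
$q^k/k!\ge\beta$. Since $t\le12\log L$, we have $w\le1$ and $\eps=o(\beta)$.
Write $\Psi=\Phi(w,\cdot)$. The constants $c$ below do not depend on $t_0$.

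\medskip\noindent\textbf{Step 1: $\Psi(u+\eps)\le1-c\beta$.} We may assume that
$\Psi(u+\eps)\ge1/2$. Define the measures
\[
Z(ds)=N\,\PP(S\in ds,\ \eta\text{ has no point}\le w),\qquad
\rho(ds)=h(s+u+\eps)\,Z(ds).
\]
The total mass of $\rho$ is $\Psi(u+\eps)\le\Psi(w-\eps)\le1+\eps$. For integers
$1\le i\le3L$, let
\[
J_i=\{s:\ i-1\le H(s+u+\eps)<i\le H(s-\eps)\}.
\]
Since $H$ is nonincreasing, $J_i$ has diameter at most $u+2\eps$. Outside
$\bigcup J_i$, either $h(s+u+\eps)\le eN^{-3}$ or $h(s+u+\eps)\le e\,h(s-\eps)$.
By \eqref{eq:Phi}, the $\rho$-mass of this complement is at most
$eN^{-2}+e\Psi(-\eps)\le1/4$. Thus $\sum\rho(J_i)\ge1/4$, and we can fix $i$
with $e^{i-1}\rho(J_i)^2\ge c$.

Let $s\in J_i$. Suppose that $S_w\in J_i\cap[s,\infty)$, and that the points of
$\eta$ not exceeding $w$ are exactly $k$ points of $(v,u]$. Then
$s+u+2\eps\le S<s+w-2\eps$. So \eqref{eq:HG} gives
\begin{align*}
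H(s+u+\eps)-H(s+w-\eps)&\ge\frac{q^k}{k!}\,Z(J_i\cap[s,\infty))-2\eps\\
&\ge\beta e^{i-1}\rho(J_i\cap[s,\infty))-2\eps .
\end{align*}
Using $e^x-1\ge x$ on $J_i$, we obtain
\begin{align*}
\Psi(w-\eps)-\Psi(u+\eps)&=\int\big(e^{H(s+u+\eps)-H(s+w-\eps)}-1\big)\rho(ds)\\
&\ge\tfrac12\beta e^{i-1}\rho(J_i)^2-4\eps .
\end{align*}
Since $\Psi(w-\eps)\le1+\eps$, Step 1 follows.

\medskip\noindent\textbf{Step 2: a lower bound.} In the rest of the proof, $\xi$
ranges over the configurations in $(u,w]$. By \eqref{eq:Philow},
\[
1-\eps\le\Phi(u,u+\eps)=\int\Psi(u+\eps+|\xi|)\,d\xi .
\]
The empty configuration contributes at most $1-c\beta$. The nonempty ones with
$|\xi|\le w/2$ contribute at most
\[
(1+\eps)\big(e^{\lambda(u,w]}-1\big)\le3e^{-\theta t^2}=3\beta e^{-2t^{3/2}}.
\]
So the contribution $\Xi$ of those with $|\xi|>w/2$ satisfies
$\Xi\ge c\beta/2\ge e^{-t^2}$.

\medskip\noindent\textbf{Step 3: an upper bound.} Let $0<s\le2w$ and
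$n=\lceil s/v\rceil\le3t^3$. Keeping only the configurations with exactly $n$
points in $(v,u]$, we get from \eqref{eq:Phi}
\[
2\ge\Phi(v,v-\eps)\ge\frac{q^n}{n!}\,\Phi(u,s).
\]
Since $n/q\le e^{(\theta-2\alpha)t}$, it follows that
$\Phi(u,s)\le2e^{(\theta-2\alpha)(Ls+t)}$.

A configuration in $(u,w]$ with sum above $w/2$ has a subconfiguration with sum
in $(w/2,w]$. By the Mecke formula,
\[
\Xi\le\int_{w/2<|\xi|\le w}\Phi(u,u+\eps+|\xi|)\,d\xi
\le2e^{t^2-\alpha t^4/2}\int e^{(\theta-\alpha)L|\xi|}\,d\xi .
\]
The logarithm of the last integral is
$\int_{(u,w]}e^{(\theta-\alpha)Lx}\lambda(dx)$. By the hypothesis on $T$, this
is at most $(\theta/\alpha)e^{-\alpha t^2}\le1$. Hence
$\Xi\le6\exp(t^2-t^{7/2}/2)$, which contradicts Step 2 if $t_0$ is large.
\end{proof}

We can now prove our second main result. Recall that the winning discount has
law $\mu$, so $m$ is also its expectation.

\begin{theorem}\label{thm:price}
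There are absolute constants $N_0,c,C>0$ such that the following holds for every
$N\ge N_0$ and every symmetric equilibrium $\mu$. Let $m$ be the mean of $\mu$,
and $a=\min\operatorname{supp}\mu$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have
\[
\frac c{N\log N}\le a\le m\le\frac C{N\log N}.
\]
Thus the winning bid $x^\star$ satisfies $E-x^\star\ge c(E-A)/(N\log N)$ almost
surely, and $\EE[E-x^\star]\le C(E-A)/(N\log N)$.
\item We have $N\mu(c/\log N,1]\ge c$, and $N\mu(t/\log N,1]\le Ce^{-t/24}$ for
all $t\ge1$.
\item Let $\tau=(\log N)^3/N$. As $N\to\infty$, uniformly in $\mu$,
\[
N\mu(\tau,1]\to1,\qquad \frac1m\int_{(\tau,1]}u\,d\mu\to\frac12,\qquad
\frac am\to\frac14 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\theta(t)=\frac1{12}-6t^{-1/2}$, and enlarge $t_0$ so that
$\theta(t_0)\ge\frac1{24}$. We claim that $T(t)\le e^{-\theta(t)t}$ for all
$t\ge t_0$. By \eqref{eq:start}, this holds for $t\ge12\log L$. Let
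$t_0\le t<12\log L$, and suppose that the claim holds on $[t^2,\infty)$. Then
Lemma~\ref{lem:descent} with $\theta=\theta(t^2)$ proves it at $t$, because
$\theta(t^2)-3t^{-1/2}\ge\theta(t)$. Finitely many such steps cover
$[t_0,\infty)$. Since $T\le4$, we get $T(t)\le Ce^{-t/24}$ for all $t\ge0$. With
Proposition~\ref{prop:lower}, this proves (ii). It also gives
$\int u\,d\lambda\le C/L$.

Now integrate Lemma~\ref{lem:track} over $0\le z\le\tau$. Using $\EE R=m/2$ and
\eqref{eq:apriori}, we find $\sigma=Nm/2+O(L\tau)$. Since
$Nm=\sigma+\int u\,d\lambda$, it follows that
\[
Nm=2\sigma+O(L\tau)=2\int u\,d\lambda+O(L\tau).
\]
With $\sigma\ge c/L$, this shows that $Nm$ has order $1/L$, and it gives the
second limit in (iii). The first limit is in Lemma~\ref{lem:sharp}.

Finally, $\mu(D_-)>0$ gives $2Na\le\sigma+\eps$. On the other hand,
$\PP(R_a<a)\ge\PP(V_a)=1/N$, so \eqref{eq:hoeffding} gives $2Na\ge\sigma-\eps$.
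Hence $a/m\to1/4$, which completes (i) and (iii).
\end{proof}

\end{document}
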